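# Optimal Thresholds for the Retention of Strict Nash Equilibria by Coevolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A coevolutionary algorithm that has found a Nash equilibrium may lose it through mutation. Benford and Lehre gave conditions for retaining a proportion $\gamma$ of pairs on a strict equilibrium. Their guarantees become vacuous as $\gamma\to0$, and they asked for algorithms without this defect. We construct such algorithms for all zero-sum games with a strict equilibrium. Their necessary condition for selection among $k$ candidates turns out to be sufficient, up to a factor $1+\varepsilon$ and for every $\gamma$, using $O_\varepsilon(k)$ payoff evaluations per selection. Hence, with $m$ evaluations, the optimal threshold on the probability of escaping mutation is $\Theta(\gamma+1/m)$. Six evaluations already keep the threshold below $1$ for every $\gamma\in(0,1)$. We also find exact optimal thresholds for zero-sum games of known value and for general-sum games. In the latter case the defect is unavoidable.

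## 1 Introduction

When a game has too many strategies to enumerate, a coevolutionary algorithm (CoEA) searches for an equilibrium by evolving one population for each player, called the predators and the prey. Individuals are judged only against current opponents, so even an equilibrium strategy can be selected against. It is therefore important to know how much mutation a CoEA can tolerate without forgetting a solution.

Benford and Lehre [1] call a CoEA *$\gamma$-stable* if it keeps a proportion $\gamma$ of its predator–prey pairs on the equilibrium for exponentially long. Let $q$ be the probability that mutation leaves a selected pair unchanged. They prove that choosing each parent among $k$ random candidates cannot give $\gamma$-stability if $q$ is below
$$q_k(\gamma):=\frac{\gamma}{1-(1-\gamma)^k}.$$
They also prove that tournament selection with $k$ candidates and $\ell$ opponents (TSCoEA) is $\gamma$-stable on zero-sum games with a strict equilibrium if
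$$q>\frac{q_k(\gamma)}{1-(1-\gamma)^\ell}.\tag{1}$$
These are Theorems 3.6 and 3.8 of [1]. As $\gamma\to0$, the first bound tends to $1/k$ and the second diverges. Their other guarantees also fail for small $\gamma$. The principal open problem of [1, Section 6] is to design algorithms whose region of guaranteed stability reaches the line $\gamma=0$.

The difficulty is that a sample of bounded size almost never contains both equilibrium strategies when both are rare. Without its partner, either may look worse than its competitors. In a zero-sum game, however, they cannot both look bad. We use this to multiply the frequency of one by almost $k$ while leaving the other almost unchanged, without knowing which case applies. Our contributions are as follows.

1. We replace (1) by $q>(1+\varepsilon)q_k(\gamma)$, using new selection operators with $O_\varepsilon(k)$ evaluations, independently of $\gamma$ and the population size (Theorem 3.4). The threshold is optimal up to the factor $1+\varepsilon$, and the linear cost in $k$ is necessary (Theorem 3.5).
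2. When the value of the game is known, we attain $q_k(\gamma)$ exactly with $k$ evaluations (Theorem 3.7).
3. We determine the exact threshold of TSCoEA for $2\le k\le\ell+1$. This was known for $k=2$. A lazy variant with six evaluations is stable whenever $q>8/(9-\gamma)$ (Theorem 3.8).
4. For general-sum games, we show that the optimal threshold is $\gamma\lfloor\gamma^{-1/2}\rfloor^2$, which tends to $1$ as $\gamma\to0$ (Theorem 3.9).

### 1.1 Related work

Error thresholds were proved for non-elitist evolutionary algorithms in [9] and for CoEAs in [10]. TSCoEA comes from [7]. To our knowledge, the bounds of [1] are the strongest previous stability results. We use their model, and Lemma 3.1 restates their concentration argument. Theorem 3.8 extends their analysis of $k=2$ and uses their extremal game.

A strict saddlepoint of a $K\times K$ matrix can be found with $O(K)$ queries [2, 3], and even in linear time [4, 6]. Lemma 3.2 is a variant of these query bounds, closest to the pseudo-saddlepoint computation of Dallant et al. [5], adapted to set-valued solutions. The walk in Algorithm 3 is the staircase search of [5]. Discarding strategies by comparison against a sampled pivot appears in [6, 11]. These algorithms locate a saddlepoint that is present in the matrix. Our main task concerns samples that contain only its row or only its column.

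### 1.2 Notation

Write $\phi_k(a)=1-(1-a)^k$. We use the elementary inequalities
$$\frac{ka}{1+ka}\le\phi_k(a)\le ka,\qquad \phi_k(a)\phi_k(b)\ge\phi_k(ab).\tag{2}$$
For the last, consider $k$ pairs of independent trials with success probabilities $a$ and $b$: a doubly successful pair gives a success of each kind. The first inequality implies $q_k(\gamma)\le\gamma+1/k$.

For a payoff function $f$ and lists of strategies $X,Y$, put
$$\mathrm{lo}_Y(x)=\min_{y\in Y}f(x,y),\qquad \mathrm{hi}_X(y)=\max_{x\in X}f(x,y),$$
with $\max\emptyset=-\infty$. All samples from populations are uniform and independent.

## 2 Setting

**Definition 2.1.** A *game* consists of finite sets $\mathcal X,\mathcal Y$, payoffs $f_1,f_2:\mathcal X\times\mathcal Y\to\mathbb R$, and a nonempty solution $A\times B$. It is *strict* if every $(x^*,y^*)\in A\times B$ satisfies $f_1(x^*,y^*)>f_1(x,y^*)$ for $x\notin A$, and $f_2(x^*,y^*)>f_2(x^*,y)$ for $y\notin B$. We consider three classes.

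- $\mathcal Z$ consists of the strict games with $f:=f_1=-f_2$.
- $\mathcal N$ consists of the strict games with $|A|=|B|=1$.
- $\mathcal Z_0$ consists of the games in $\mathcal Z\cap\mathcal N$ with $f(x^*,y^*)=0$.

In [1], $\mathcal Z$ is StrictNash $\cap$ ZeroSum and $\mathcal N$ is StrictNash $\cap$ SingletonSolution. Up to a shift of payoffs, $\mathcal Z_0$ models games of known value. It contains every symmetric zero-sum game with a strict equilibrium.

We need two properties of games in $\mathcal Z$. First, since $f(x,y^*)<f(x^*,y^*)<f(x^*,y)$, there is a number $v$ with
$$f(x,y^*)<v<f(x^*,y)\qquad(x^*\in A,\ y^*\in B,\ x\notin A,\ y\notin B).\tag{3}$$
Second, by [1, Lemma B.10],

> (★) If $X$ meets $A$ and $Y$ meets $B$, then every maximiser of $\mathrm{lo}_Y$ on $X$ lies in $A$, and every minimiser of $\mathrm{hi}_X$ on $Y$ lies in $B$.

Indeed, for $x^*\in A$ the minimum $\mathrm{lo}_Y(x^*)$ is attained at some $y^*\in B$. So $\mathrm{lo}_Y(x)\le f(x,y^*)<\mathrm{lo}_Y(x^*)$ for $x\notin A$. The other claim is symmetric.

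A CoEA maintains populations $P_t\in\mathcal X^\lambda$ and $Q_t\in\mathcal Y^\lambda$. Each of the $\lambda$ offspring pairs is generated independently. A *selection operator* $\mathcal S$ returns a random $(x,y)\in P_t\times Q_t$, and the offspring are drawn independently from mutation distributions $\mathcal M_{\mathcal X}(x)$ and $\mathcal M_{\mathcal Y}(y)$. The *fidelity* of mutation is
$$q=\min_{x,y}\mathcal M_{\mathcal X}(x)(x)\,\mathcal M_{\mathcal Y}(y)(y).$$

**Definition 2.2.** A selection operator may inspect the populations $P,Q$, but it learns about the game only by evaluating payoffs on $P\times Q$. It has *budget $m$* if each selection uses at most $m$ adaptively chosen evaluations, for every $\lambda$. It is a *$k$-candidate operator* if it samples $k$ candidates from each population and returns one of each. Further samples may inform this choice.

## 3 Stability analysis

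For populations $P,Q$, let $\mu,\nu$ be their empirical distributions and put $a=\mu(A)$, $b=\nu(B)$. For the selected pair $(x,y)$, put
$$\alpha=\mathbb P(x\in A),\qquad\beta=\mathbb P(y\in B).$$

Fix $\gamma\in(0,1)$ and let $T$ be the first generation $t\ge1$ with $ab\le\gamma$. Following [1], a CoEA is *$\gamma$-stable* on a game if there is $\delta>0$ such that
$$\mathbb P(T\le e^{\delta\lambda})\le e^{-\delta\lambda}$$
for all initial populations with $ab\ge\gamma$. As in the proofs of [1], this is required for all sufficiently large $\lambda$.

The *threshold* $q^*(\mathcal S,\mathcal G,\gamma)$ is the infimum of those $q_0\in[0,1]$ for which fidelity above $q_0$ guarantees $\gamma$-stability on every game in $\mathcal G$. A smaller threshold permits stronger mutation.

### 3.1 General tools

The first lemma reduces stability to a bound on $\alpha\beta$. It is essentially Lemmas 3.3 and B.8 of [1]. All deferred proofs are in Appendix A.

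**Lemma 3.1.** *Let $\rho>0$.*

**A1** *If $\alpha\beta\ge\rho$ for all games in $\mathcal G$ and all populations with $ab\ge\gamma$, then $q^*(\mathcal S,\mathcal G,\gamma)\le\gamma/\rho$.*

**A2** *Suppose that for infinitely many $n$, the class $\mathcal G$ contains a game on $\mathcal X=\mathcal Y=\{0,1\}^n$ with $|A|=|B|=1$ which, for infinitely many $\lambda$, has populations with $ab\ge\gamma$ and $\alpha\beta\le\rho$. Then $q^*(\mathcal S,\mathcal G,\gamma)\ge\min\{1,\gamma/\rho\}$.*

The second lemma handles samples containing both parts of the solution.

**Lemma 3.2.** *There is a procedure which, given lists $X,Y$ of length $K$, uses at most $10K$ evaluations and returns a pair in $X\times Y$. If the game is in $\mathcal Z$, $X$ meets $A$ and $Y$ meets $B$, then this pair lies in $A\times B$.*

The main new tool handles the opposite situation. It builds a set of predators and a set of prey, both rare in the current populations, one of which contains its player's part of the solution.

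**Algorithm 1** (Screen with parameter $N$). Set $F_0=\mathcal X$. For $i=1,2,3$:

1. Draw $N^2$ samples from $P$. Let $X_i$ list the first $N$ that lie in $F_{i-1}$, or all that do if there are fewer.
2. Draw a list $Y_i$ of $N$ samples from $Q$. Let $e_i\in Y_i$ minimise $\mathrm{hi}_{X_i}$.
3. Set $T_i=(e_i)$ if $i\le2$, and $T_3=Y_3$. Define
$$F_i=\{x\in F_{i-1}:\mathrm{lo}_{T_i}(x)>\mathrm{lo}_{T_i}(x')\text{ for all }x'\in X_i\},$$
$$H_i=\{y\in\mathcal Y:\mathrm{hi}_{X_i}(y)<\mathrm{hi}_{X_i}(e_i)\}.$$

Finally, put $H=H_1\cup H_2\cup H_3$.

The sets are stored as membership tests. Testing $F_2$ costs at most two evaluations, testing $F_3$ costs at most $N$ more, and testing $H$ costs at most $3N$. Round $i$ costs at most $iN^2$, so building the screen costs at most $6N^2$.

**Lemma 3.3.** *For every game in $\mathcal Z$ and all populations, the following hold.*

**B1** *If no sampled predator is in $A$, or no sampled prey is in $B$, then $A\subseteq F_3$ or $B\subseteq H$.*

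**B2** *$\mathbb E\mu(F_2)\le5/N$, $\ \mathbb E\mu(F_3)\le6/N^2$ and $\mathbb E\nu(H)\le3/N$.*

### 3.2 Applications

For $N$ of order $\sqrt k$, the set $F_3$ is rare enough to be amplified by a factor $k$, but $H$ can only be amplified by $\sqrt k$. We therefore run a second screen with the players exchanged. Either one player gains a factor $k$, or both gain $\sqrt k$.

Given $k\in\mathbb N$ and $\varepsilon\in(0,1]$, set
$$\eta=\frac\varepsilon{16},\quad h=\lceil\sqrt k\rceil,\quad N=\Big\lceil\frac{4h}\eta\Big\rceil,\quad \tau=\frac\eta{4N^2},\quad \gamma_0=\frac{\eta^2k\tau^2}4,\quad K=\Big\lceil\frac1{\eta\gamma_0}\Big\rceil.$$

**Algorithm 2** (Selection operator $\mathcal S_\theta$). Sample candidates $x_1,\dots,x_k$ from $P$ and $y_1,\dots,y_k$ from $Q$. Use the first mode below with probability $\theta$, and the second otherwise.

*Elimination mode.* Apply Lemma 3.2 to $K$ fresh samples from each population, obtaining $(\hat x,\hat y)$. Return a predator candidate maximising $f(\cdot,\hat y)$ and a prey candidate minimising $f(\hat x,\cdot)$.

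*Screening mode.* Run Algorithm 1 to obtain $F_2,F_3\subseteq\mathcal X$ and $H\subseteq\mathcal Y$. Run it on the transposed game $(y,x)\mapsto-f(x,y)$ to obtain $F_2',F_3'\subseteq\mathcal Y$ and $H'\subseteq\mathcal X$. Choose the predator as follows.

1. Among the first $N$ candidates lying in $F_2$, return the first that lies in $F_3$.
2. If there is none, return the first of $x_1,\dots,x_h$ that lies in $H'$.
3. If there is none, return $x_1$.

Choose the prey in the same way, using $F_2',F_3'$ and $H$.

Our main result closes the gap between (1) and $q_k(\gamma)$.

**Theorem 3.4.** *Each $\mathcal S_\theta$ is a $k$-candidate operator with budget $O(k/\varepsilon^9)$, where the implied constant is absolute. Moreover:*

**C1** *$q^*(\mathcal S_\eta,\mathcal Z,\gamma)\le(1+\varepsilon)q_k(\gamma)$ for all $\gamma\in(0,\gamma_0]$.*

**C2** *$q^*(\mathcal S_1,\mathcal Z,\gamma)\le(1+\varepsilon)q_k(\gamma)$ for all $\gamma\in[\gamma_0,1)$.*

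**C3** *$q^*(\mathcal S_{1/2},\mathcal Z,\gamma)\le4(1+\varepsilon)q_k(\gamma)$ for all $\gamma\in(0,1)$.*

The next theorem shows that the threshold, the linear budget and the change of operator between **C1** and **C2** are all necessary. Part **D1** is due to [1].

**Theorem 3.5.** *Let $\mathcal S$ be a selection operator.*

**D1** *If $\mathcal S$ is a $k$-candidate operator, then $q^*(\mathcal S,\mathcal Z_0,\gamma)\ge q_k(\gamma)$.*

**D2** *If $\mathcal S$ has budget $m$, then $q^*(\mathcal S,\mathcal Z_0,\gamma)\ge\max\{\gamma,1/(m+2)\}$.*

**D3** *If $\mathcal S$ is a $k$-candidate operator with finite budget and $k\ge3$, then $q^*(\mathcal S,\mathcal Z,\gamma)>1.05\,q_k(\gamma)$ for some $\gamma\in(0,1)$.*

**Corollary 3.6.** *The optimal threshold on $\mathcal Z$ among operators of budget $m\ge1$ is $\Theta(\gamma+1/m)$, with absolute constants. For each $m$, one operator attains this order for all $\gamma\in(0,1)$.*

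*Proof.* The lower bound is **D2**. For $\varepsilon=1$, the operator in **C3** has budget at most $Ck$, for an absolute constant $C$, and threshold at most $8(\gamma+1/k)$. Take $k=\lfloor m/C\rfloor$ if $m\ge C$, and use $q^*\le1$ otherwise. ∎

For comparison, TSCoEA uses $m=2k\ell$ evaluations, and the right side of (1) is at least $2/(m\gamma)$.

The obstruction **D3** disappears when the value of the game is known.

**Algorithm 3** (Staircase selection). Sample candidates $x_1,\dots,x_k$ and $y_1,\dots,y_k$, and start at $i=j=1$. Repeat $k-1$ times: increase $i$ if $f(x_i,y_j)<0$, and increase $j$ otherwise. Evaluate the final pair. Return $x_i$ together with a minimiser of $f(x_i,\cdot)$ among the prey evaluated against candidate $i$.

**Theorem 3.7.** *Staircase selection has budget $k$. Its threshold on $\mathcal Z_0$ is exactly $q_k(\gamma)$ for every $\gamma\in(0,1)$.*

A small change to TSCoEA also gives stability near $\gamma=0$, without knowledge of the value. TSCoEA returns the one of $k$ predator candidates that maximises $\mathrm{lo}_Y$, where $Y$ consists of $\ell$ fresh samples from $Q$. It treats the prey symmetrically.

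In *lazy TSCoEA*, each player uses its tournament with probability $\theta$ and otherwise returns its first candidate. When $\theta\le1/2$ we make the two tournaments mutually exclusive, so the budget is $k\ell$. The case $\theta=1$ is TSCoEA itself. Define
$$\chi(a)=(1-\theta)a+\theta\phi_k(a),$$
$$\psi(a,b)=(1-\theta)b+\theta\big[b^k+(\phi_k(b)-b^k)\phi_\ell(a)\big].$$

**Theorem 3.8.** *Let $\mathcal S$ be the selection operator of lazy TSCoEA with $2\le k\le\ell+1$.*

**E1** *For every $\gamma\in(0,1)$,*
$$q^*(\mathcal S,\mathcal Z,\gamma)=\min\Big\{1,\ \max_{a\in[\gamma,1]}\frac\gamma{\chi(a)\psi(a,\gamma/a)}\Big\}.$$

**E2** *If $k=3$, $\ell=2$ and $\theta=1/4$, then $\mathcal S$ has budget $6$ and $q^*(\mathcal S,\mathcal Z,\gamma)\le8/(9-\gamma)$.*

For $\theta=1$ we have $\chi(\sqrt\gamma)\psi(\sqrt\gamma,\sqrt\gamma)\le k(1+k\ell)\gamma^{3/2}$. Thus ordinary TSCoEA has threshold $1$ for small $\gamma$, and the improvement in **E2** comes from selecting less often.

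Finally, the zero-sum assumption cannot be removed, whatever the budget.

**Theorem 3.9.** *For every $\gamma\in(0,1)$,*
$$\min_{\mathcal S}q^*(\mathcal S,\mathcal N,\gamma)=\gamma\lfloor\gamma^{-1/2}\rfloor^2>(1-\sqrt\gamma)^2,$$
*where the minimum is over all selection operators. The lower bound holds already for games with a unique pure Nash equilibrium.*

## 4 Limitations and further directions

The dependence on $\varepsilon$ in Theorem 3.4 has not been optimised, and Algorithm 3 and lazy TSCoEA are much cheaper in practice. The best constant in Corollary 3.6 remains open, as does the exact threshold of TSCoEA for $k>\ell+1$.

Our guarantees hold for each fixed $\gamma>0$ as $\lambda\to\infty$. They do not assert that a single equilibrium pair is likely to survive under a bounded budget. That is easy to arrange if selections may share a computation on the whole populations: applying Lemma 3.2 to $P$ and $Q$ costs $10\lambda$ evaluations per generation and gives $\alpha=\beta=1$ whenever $ab>0$. The best survival probability of a single pair under a bounded budget is an open question.

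## References

[1] A. Benford and P. K. Lehre. Theoretical guarantees for the retention of strict Nash equilibria by coevolutionary algorithms. *NeurIPS*, 2025.

[2] D. Bienstock, F. Chung, M. L. Fredman, A. A. Schäffer, P. W. Shor, and S. Suri. A note on finding a strict saddlepoint. *American Mathematical Monthly*, 98(5):418–419, 1991.

[3] C. C. Byrne and L. N. Vaserstein. An improved algorithm for finding saddlepoints of two-person zero-sum games. *International Journal of Game Theory*, 20(2):149–159, 1991.

[4] J. Dallant. An optimal deterministic algorithm for finding a strict saddlepoint. arXiv:2607.22312, 2026.

[5] J. Dallant, F. Haagensen, R. Jacob, L. Kozma, and S. Wild. Finding the saddlepoint faster than sorting. *SOSA*, 2024.

[6] J. Dallant, F. Haagensen, R. Jacob, L. Kozma, and S. Wild. An optimal randomized algorithm for finding the saddlepoint. *ESA*, 2024.

[7] M. A. Hevia Fajardo and P. K. Lehre. Ranking diversity benefits coevolutionary algorithms on an intransitive game. *PPSN XVIII*, 213–229, 2024.

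[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[9] P. K. Lehre. Negative drift in populations. *PPSN XI*, 244–253, 2010.

[10] P. K. Lehre. Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. *Algorithmica*, 86(7):2352–2392, 2024.

[11] A. Maiti, R. Boczar, K. Jamieson, and L. J. Ratliff. Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. arXiv:2310.16236, 2023.

## A Deferred proofs

In the lower bounds, $z_0,z_1,\dots$ are distinct strings in $\{0,1\}^n$, with $n$ large. We sometimes find a suitable game in a finite family separately for each $\lambda$. One member then works for infinitely many $\lambda$, as **A2** requires.

### A.1 Proof of Lemma 3.1

Given the current populations, the numbers of offspring in $A$ and in $B$ are binomial with $\lambda$ trials. Call their success probabilities $u$ and $w$. By Hoeffding's inequality [8], each proportion differs from its mean by more than $d$ with probability at most $2e^{-2d^2\lambda}$. So the next value of $ab$ is within $2d$ of $uw$, except with probability at most $4e^{-2d^2\lambda}$.

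**A1.** If $q>\gamma/\rho$ and $ab\ge\gamma$, then $uw\ge q\rho>\gamma$. Take $d=(q\rho-\gamma)/3$ and $\delta=d^2/2$. A union bound over generations gives $\mathbb P(T\le e^{\delta\lambda})\le4e^{-3\delta\lambda}$, which is at most $e^{-\delta\lambda}$ for large $\lambda$.

**A2.** Fix $0<q<\min\{1,\gamma/\rho\}$. Let mutation keep a string with probability $\sqrt q$ and otherwise flip one uniformly chosen bit. For the given populations and a sufficiently large $n$,
$$uw\le(\sqrt q\,\alpha+1/n)(\sqrt q\,\beta+1/n)\le q\rho+3/n<\gamma.$$
Hence $\mathbb P(T=1)\to1$ along the given values of $\lambda$, and the CoEA is not $\gamma$-stable. ∎

### A.2 Proof of Lemma 3.2

For each entry of $X$, record the smallest payoff seen in its row, initially $+\infty$. For each entry of $Y$, record the largest payoff seen in its column, initially $-\infty$. Repeat $2K-1$ times: evaluate a row with largest record against a column with smallest record, and update both records.

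Suppose that $X$ meets $A$ and $Y$ meets $B$, but that no evaluated pair is in $A\times B$. With $v$ as in (3), call a row *live* if its record exceeds $v$, and a column *live* if its record is at most $v$. Rows in $A$ and columns in $B$ stay live. So every evaluation involves a live row and a live column, and it permanently kills one of them. At most $2K-2$ can be killed, a contradiction. Thus some evaluated pair lies in $A\times B$.

Now scan the evaluated pairs, holding the first initially. Form the $2\times2$ matrix spanned by the held pair and the next pair. Replace the held pair by a max-min row and a min-max column of this matrix. By (★), once a pair in $A\times B$ is encountered, the held pair lies in $A\times B$ from then on. The total cost is at most $5(2K-1)$. ∎

### A.3 Proof of Lemma 3.3

**B1.** Fix a round $i$, and write $X=X_i$, $Y=Y_i$, $e=e_i$. We claim that if $B\not\subseteq H_i$, then
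$$\mathrm{lo}_Y(x^*)>\mathrm{hi}_X(e)\qquad\text{for all }x^*\in A.\tag{4}$$
This is trivial if $X$ is empty. Otherwise choose $y^*\in B\setminus H_i$, so that $\mathrm{hi}_X(y^*)\ge\mathrm{hi}_X(e)$.

Suppose $X$ meets $A$. Then $e\notin B$ by hypothesis, and $\mathrm{hi}_X(y^*)$ is attained at some $x\in A$. So $\mathrm{hi}_X(y^*)=f(x,y^*)<f(x,e)\le\mathrm{hi}_X(e)$, a contradiction. Hence $X$ avoids $A$.

Let $x^*\in A$ and $y\in Y$. If $y\in B$, then $f(x^*,y)>\mathrm{hi}_X(y)\ge\mathrm{hi}_X(e)$. If $y\notin B$, then
$$f(x^*,y)>f(x^*,y^*)>\mathrm{hi}_X(y^*)\ge\mathrm{hi}_X(e).$$
This proves (4).

Since $e\in T_i\subseteq Y$, inequality (4) gives $\mathrm{lo}_{T_i}(x^*)>f(x',e)\ge\mathrm{lo}_{T_i}(x')$ for every $x'\in X$. If $B\not\subseteq H$, this holds in all three rounds, so $A\subseteq F_3$.

**B2.** The list $Y_i$ is independent of $X_i$. A further sample from $Q$ lies in $H_i$ only if it is the strict minimiser of $\mathrm{hi}_{X_i}$ among $N+1$ exchangeable samples. So $\mathbb E\nu(H_i)\le1/(N+1)$, which proves the bound for $H$.

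Condition on the rounds before $i$ and on $Y_i$, and put $p=\mu(F_{i-1})$. The function $\mathrm{lo}_{T_i}$ belongs to a fixed family of at most $c$ functions, where $c=N$ for $i\le2$ and $c=1$ for $i=3$. We show that, under this conditioning,
$$\mathbb E\mu(F_i)\le(1+\ln c)\Big(\frac1{N^2}+\frac pN\Big).\tag{5}$$
We may assume $p>0$. Extend the predator samples of round $i$ to an infinite sequence. Let $Z$ list the members of $F_{i-1}$ among its first $N^2$ terms, and let $Z'$ list its first $N$ members of $F_{i-1}$. Then $X_i$ equals $Z$ or $Z'$. For a function $g$ and a list $W$ in $F_{i-1}$, put
$$r(g,W)=\mu\{x\in F_{i-1}:g(x)>g(x')\text{ for all }x'\in W\}.$$
For $0<t<p$, let $U$ be the smallest set of the form $\{x\in F_{i-1}:g(x)\ge s\}$ with $\mu(U)>t$. If $W$ meets $U$, then $r(g,W)\le t$ by minimality. Therefore
$$\mathbb P(r(g,Z)>t)\le e^{-tN^2},\qquad\mathbb P(r(g,Z')>t)\le e^{-tN/p}.$$
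Both bounds are trivial for $t\ge p$.

We have $\mu(F_i)\le\max_g r(g,Z)+\max_g r(g,Z')$, where $g$ ranges over the family. A union bound and the identity $\int_0^\infty\min\{1,ce^{-t/s}\}\,dt=s(1+\ln c)$ now give (5).

Put $L=1+\ln N$, so that $L^2\le4N/e$. Applying (5) three times yields
$$\mathbb E\mu(F_1)\le\frac{2L}N,\qquad\mathbb E\mu(F_2)\le\frac{3L^2}{N^2}\le\frac5N,\qquad\mathbb E\mu(F_3)\le\frac6{N^2}.\qquad∎$$

### A.4 Proof of Theorem 3.4

*Budget.* Screening mode costs at most $12N^2+2(2k+N^2+3Nh)\le24N^2$ evaluations. Elimination mode costs at most $10K+2k$. We have $N^2=\Theta(k/\varepsilon^2)$, $\tau=\Theta(\varepsilon^3/k)$ and $\gamma_0=\Theta(\varepsilon^8/k)$, so $K=\Theta(k/\varepsilon^9)$. Note also that $\gamma_0\le\tau\le1/k$.

Write $\alpha_{\rm e},\beta_{\rm e}$ and $\alpha_{\rm s},\beta_{\rm s}$ for the selection probabilities in the two modes.

*Elimination mode.* Suppose $a,b\ge\gamma_0$. Each list misses its part of the solution with probability at most $e^{-K\gamma_0}\le\eta$. So $(\hat x,\hat y)\in A\times B$ with probability at least $1-2\eta$, independently of the candidates. In that case a candidate in $A$ is returned whenever one exists, and likewise for $B$. Hence
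$$\alpha_{\rm e}\beta_{\rm e}\ge(1-2\eta)^2\phi_k(a)\phi_k(b)\qquad\text{if }\min\{a,b\}\ge\gamma_0.\tag{6}$$

*Screening mode.* We prove that
$$\alpha_{\rm s}\beta_{\rm s}\ge(1-3\eta)^2kab\qquad\text{if }\min\{a,b\}\le\tau.\tag{7}$$
Condition on both screens, and write $\tilde\alpha,\tilde\beta$ for the conditional selection probabilities. For $j\le k$, let $E_j$ be the event that, among the predator candidates with index other than $j$,

- none lies in $F_3$,
- fewer than $N$ lie in $F_2$, and
- none with index at most $h$ lies in $H'$.

The event $E_j$ is independent of $x_j$. By Markov's inequality and a union bound, $\mathbb P(E_j)\ge1-\xi$, where
$$\xi=\min\{1,\ k\mu(F_3)+k\mu(F_2)/N+h\mu(H')\}.$$
On $E_j$, candidate $j$ is returned if $x_j\in F_3$, or if $j\le h$ and $x_j\in H'$, or if $j=1$. The events that different indices are returned are disjoint. Summing over $j$ gives $\tilde\alpha\ge(1-\xi)ga$, where
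$$g=\begin{cases}k&\text{if }A\subseteq F_3,\\ h&\text{if }A\not\subseteq F_3\text{ and }A\subseteq H',\\ 1&\text{otherwise.}\end{cases}$$
Symmetrically, $\tilde\beta\ge(1-\xi')g'b$, with $\xi'$ and $g'$ defined from $F_2',F_3',H$. By **B2**, both $\mathbb E\xi$ and $\mathbb E\xi'$ are at most
$$\frac{11k}{N^2}+\frac{3h}N\le\frac{11\eta^2}{16}+\frac{3\eta}4\le\eta.$$

Let $D$ be the event that the two screens sample no member of $A$, or sample no member of $B$. Together they draw $3N^2+3N\le4N^2$ samples from each population, so $\mathbb P(D^c)\le4N^2\min\{a,b\}\le\eta$.

On $D$, apply **B1** to both screens. Either $A\subseteq F_3$, or $B\subseteq F_3'$, or else both $B\subseteq H$ and $A\subseteq H'$. In each case $gg'\ge k$. By the Cauchy–Schwarz inequality,
$$\sqrt{\alpha_{\rm s}\beta_{\rm s}}\ge\mathbb E\sqrt{\tilde\alpha\tilde\beta}\ge\sqrt{kab}\ \mathbb E\Big[\mathbf 1_D\sqrt{(1-\xi)(1-\xi')}\Big].$$
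The expression in brackets is at least $1-\xi-\xi'-\mathbf 1_{D^c}$, whose expectation is at least $1-3\eta$. This proves (7).

*Combining the modes.* Let $ab\ge\gamma$. For $\mathcal S_\theta$ we have
$$\alpha\beta\ge\max\{\theta^2\alpha_{\rm e}\beta_{\rm e},\ (1-\theta)^2\alpha_{\rm s}\beta_{\rm s}\}.$$
Put $\rho=(1-4\eta)^2\phi_k(\gamma)$. Since $(1-\varepsilon/4)^{-2}\le1+\varepsilon$, we have $\gamma/\rho\le(1+\varepsilon)q_k(\gamma)$. By **A1**, it suffices to prove $\alpha\beta\ge\rho$ for **C1** and **C2**, and $\alpha\beta\ge\rho/4$ for **C3**.

**C1.** If $\min\{a,b\}\le\tau$, then (7) gives $\alpha\beta\ge(1-\eta)^2(1-3\eta)^2k\gamma\ge\rho$. Otherwise $\phi_k(a),\phi_k(b)\ge k\tau/2$ by (2), and (6) gives
$$\alpha\beta\ge\eta^2(1-2\eta)^2k^2\tau^2/4=(1-2\eta)^2k\gamma_0\ge\rho.$$

**C2.** Here $a,b\ge\gamma\ge\gamma_0$, so (6) and (2) give $\alpha\beta\ge\rho$.

**C3.** Since $\gamma_0\le\tau$, at least one of (6) and (7) applies. By (2), the corresponding mode has product at least $\rho$, so $\alpha\beta\ge\rho/4$. ∎

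### A.5 Proof of Theorem 3.5

Let $G_i\in\mathcal Z_0$ have payoff $f(x,y)=\mathbf 1[x=z_i]-\mathbf 1[y=z_0]$ and solution $(z_i,z_0)$.

**D1.** In $G_0$, take $a=\lceil\gamma\lambda\rceil/\lambda$ and $b=1$. Then $\alpha\beta\le\phi_k(a)$, which tends to $\phi_k(\gamma)$. Apply **A2** with every $\rho>\phi_k(\gamma)$.

**D2.** Taking $\rho=1$ in **A2** gives $q^*\ge\gamma$. Next let $R=\lfloor1/\gamma\rfloor$ divide $\lambda$. Let $P$ contain $\lambda/R$ copies of each of $z_1,\dots,z_R$, and let $Q$ contain only $z_0$.

Fix the operator's random choices, and consider the run in which every answer is $-1$. It queries at most $m$ predators and returns one. If $z_i$ is none of these, the run on $G_i$ is identical and does not return $z_i$. Averaging over the random choices, some $G_i$ with $1\le i\le R$ has $\alpha\le(m+1)/R$. So **A2** gives
$$q^*\ge\frac{\gamma R}{m+1}\ge\frac{1-\gamma}{m+1}.$$
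Finally, $\max\{\gamma,(1-\gamma)/(m+1)\}\ge1/(m+2)$.

**D3.** Suppose that $\mathcal S$ has budget $m$ and that $q^*\le1.05\,q_k(\gamma)$ for all $\gamma$. Fix an integer $R\ge\max\{200m(m+1),3k\}$, and let $2R$ divide $\lambda$. Let both populations contain $\lambda/2$ copies of $z_0$ and $\lambda/(2R)$ copies of each of $z_1,\dots,z_R$.

In $G_0$ these populations have $ab=1/4$, and
$$1.05\,q_k(1/4)\le1.05\cdot\frac{16}{37}<\frac{1/4}{0.55}.$$
By **A2**, for all large $n$ and then all large $\lambda$, the operator returns the predator $z_0$ on $G_0$ with probability above $0.55$.

For $1\le i,j\le R$, obtain $G_{ij}$ from $G_0$ by setting column $z_j$ to $-3$, except that $f(z_i,z_j)=-2$. This game is in $\mathcal Z$ with solution $(z_i,z_j)$, and the populations have $ab=\gamma:=1/(4R^2)$.

Fix the random choices, and count the pairs $(i,j)$ for which the run on $G_{ij}$ returns the predator $z_i$.

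- If the run on $G_0$ never queries column $z_j$, the two runs coincide. Such a $j$ contributes at most one pair, and none if the run on $G_0$ returns the predator $z_0$.
- There are at most $m$ other values of $j$. Each contributes at most $m+1$ pairs, by the argument for **D2** applied to the run in which column $z_j$ is constantly $-3$.

Averaging, some $G_{ij}$ has
$$\alpha\le\frac{0.45R+m(m+1)}{R^2}\le\frac{0.455}R.$$
Also $\beta\le k/(2R)$, so $\alpha\beta\le0.91k\gamma$. Now **A2** gives $q^*\ge1/(0.91k)>1.05(\gamma+1/k)\ge1.05\,q_k(\gamma)$, a contradiction. ∎

### A.6 Proof of Theorem 3.7

The walk evaluates $k$ pairs. By **D1** and **A1**, it suffices to prove $\alpha\beta\ge\phi_k(ab)$.

If the walk reaches $x^*$, then $i$ never increases again, so $x^*$ is returned. If it reaches $y^*$, then $j$ does not increase until $y^*$ meets $x^*$. If that meeting occurs, $y^*$ is returned as the unique minimiser of $f(x^*,\cdot)$. Otherwise $y^*$ is the final prey. Its payoff against the final predator is negative, while the earlier payoffs of that candidate are nonnegative, so again $y^*$ is returned. Thus $\alpha$ and $\beta$ are the probabilities of reaching $x^*$ and $y^*$.

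Generate each predator candidate by drawing a *default* from the members of $P$ other than $x^*$, and replacing it by $x^*$ with probability $a$. Do likewise for the prey. If $a=1$ or $b=1$, the corresponding defaults are arbitrary.

Condition on all defaults. Until it reaches $x^*$ or $y^*$, the walk follows a fixed *default path*. If it has reached only $x^*$, it increases $j$. If it has reached only $y^*$, it increases $i$.

After $t$ steps, let $\alpha_t,\beta_t$ be the conditional probabilities of having reached $x^*$ and $y^*$. Let $s_t$ be that of having reached neither. We prove by induction that
$$s_t\le(1-b)(1-\alpha_t),\qquad s_t\le(1-a)(1-\beta_t),\qquad1-\alpha_t\beta_t\le(1-ab)^{t+1}.\tag{8}$$
All three hold with equality at $t=0$, and always $\alpha_t\ge a$, $\beta_t\ge b$.

By symmetry, assume that the next step of the default path increases $i$. Put $r_t=1-\beta_t-s_t$, the probability of having reached only $x^*$. Then
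$$s_{t+1}=(1-a)s_t,\qquad1-\alpha_{t+1}=(1-a)(1-\alpha_t),\qquad\beta_{t+1}=\beta_t+br_t.$$
The first inequality in (8) is clearly preserved. The second follows from $1-\beta_{t+1}\ge s_t$. For the third,
$$\begin{aligned}\alpha_{t+1}\beta_{t+1}-\alpha_t\beta_t&=ab(1-\alpha_t)\beta_t+a(1-b)(1-\alpha_t)\beta_t+br_t\alpha_{t+1}\\&\ge ab\big[(1-\alpha_t)\beta_t+s_t+r_t\big]\\&=ab(1-\alpha_t\beta_t).\end{aligned}$$
So $\alpha_{k-1}\beta_{k-1}\ge\phi_k(ab)$ for every choice of defaults. Averaging with Cauchy–Schwarz gives $\alpha\beta\ge\phi_k(ab)$. ∎

### A.7 Proof of Theorem 3.8

**E1.** We first show that
$$\alpha\beta\ge\min\{\chi(a)\psi(a,b),\ \chi(b)\psi(b,a)\}.\tag{9}$$
If $a=1$, then (★) gives $\alpha=1=\chi(1)$ and $\beta=\psi(1,b)$. The case $b=1$ is symmetric, so assume $a,b<1$.

Let $X$ and $Y$ consist of $k-1$ samples from the members of $P$ outside $A$ and of $Q$ outside $B$, respectively. With $v$ as in (3), put
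$$\sigma=\mathbb P\big(\mathrm{lo}_Y(x)\le v\text{ for all }x\in X\big).$$
On the complementary event, some row of $X\times Y$ has all entries above $v$. Hence
$$\mathbb P\big(\mathrm{hi}_X(y)>v\text{ for all }y\in Y\big)\ge1-\sigma.\tag{10}$$

Consider a predator tournament, and condition on which candidates lie in $A$ and which opponents lie in $B$. Suppose that some but not all candidates lie in $A$. If an opponent lies in $B$, the winner is in $A$ by (★). Otherwise, every candidate in $A$ has minimum payoff above $v$. There are at most $k-1$ other candidates and at least $k-1$ opponents. So, with probability at least $\sigma$, all the other candidates have minimum payoff at most $v$. It follows that
$$\alpha\ge(1-\theta)a+\theta\Big[a^k+(\phi_k(a)-a^k)\big(\phi_\ell(b)+\sigma(1-b)^\ell\big)\Big]=\sigma\chi(a)+(1-\sigma)\psi(b,a).$$
The same argument with (10) gives $\beta\ge\sigma\psi(a,b)+(1-\sigma)\chi(b)$. By Cauchy–Schwarz,
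$$\sqrt{\alpha\beta}\ge\sigma\sqrt{\chi(a)\psi(a,b)}+(1-\sigma)\sqrt{\chi(b)\psi(b,a)},$$
which proves (9).

The functions $\chi$ and $\psi$ are nondecreasing in each argument. So $ab\ge\gamma$ implies $\alpha\beta\ge\min_{c\in[\gamma,1]}\chi(c)\psi(c,\gamma/c)$, and **A1** gives the upper bound on $q^*$.

For the lower bound, take the game from [1] with $f(x^*,y^*)=0$, $f(x^*,y)=1$, $f(x,y^*)=-1$ and $f(x,y)=-2$, for $x\ne x^*$ and $y\ne y^*$. The predator $x^*$ wins whenever it is a candidate. The prey $y^*$ beats another strategy exactly when $x^*$ is among the opponents. Thus $\alpha=\chi(a)$ and $\beta=\psi(a,b)$. Round the minimising proportions $c$ and $\gamma/c$ up to multiples of $1/\lambda$, and apply **A2** and continuity.

**E2.** Put $u=1-a$ and $w=1-b$. For the stated parameters,
$$\frac{4\chi(a)}a=4+u+u^2,\qquad\frac{4\psi(a,b)}b\ge3+(1-u^2)(1+w+w^2)\ge4-u^2+(1-u^2)w.$$
Multiplying,
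$$\frac{16\chi(a)\psi(a,b)}{ab}\ge16+4u-u^3-u^4+4(1-u^2)w\ge16+2\big(u+(1-u)w\big)=18-2ab.$$
Set $ab=\gamma$ and apply **E1**. ∎

### A.8 Proof of Theorem 3.9

Let $R=\lfloor\gamma^{-1/2}\rfloor$. The inequality $\gamma R^2>(1-\sqrt\gamma)^2$ follows from $R>\gamma^{-1/2}-1$.

*Upper bound.* Restrict the game to the distinct strategies present in $P$ and $Q$. List its strict pure equilibria $(x,y)$ with $\mu(x)\nu(y)\ge\gamma$. Select one uniformly, or select arbitrarily if there is none. Distinct strict equilibria share no row or column. So Cauchy–Schwarz gives $\sum\sqrt{\mu(x)\nu(y)}\le1$ over the list, which therefore has at most $R$ entries. If $ab\ge\gamma$, the solution is on the list and $\alpha\beta\ge R^{-2}$. By **A1**, $q^*\le\gamma R^2$.

*Lower bound.* For $1\le i\le R$, consider the game
$$f_1(x,y)=\mathbf 1[x=y]+2\cdot\mathbf 1[x=z_0,\ y\ne z_i],$$
$$f_2(x,y)=\mathbf 1[x=y]+2\cdot\mathbf 1[x=z_0,\ y=z_i].$$
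The pair $(z_i,z_i)$ is a strict equilibrium, which we take as the solution. It is the only pure equilibrium, because the unique best response to any $y\ne z_i$ is $z_0$, and the unique best response to $z_0$ is $z_i$.

Let $R$ divide $\lambda$, and let both populations contain $\lambda/R$ copies of each of $z_1,\dots,z_R$. Then $ab=R^{-2}\ge\gamma$ in each game. The $R$ games agree on $P\times Q$, so any operator selects from the same distribution in all of them. Let $\alpha_i$ and $\beta_i$ be the probabilities that it returns $z_i$ as predator and as prey. Then $\sum_i\sqrt{\alpha_i\beta_i}\le1$, so some $i$ has $\alpha_i\beta_i\le R^{-2}$. By **A2**, $q^*\ge\gamma R^2$. ∎
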